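# A complexity hierarchy for nonmonotone filters in curved valleys

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how the nonmonotonicity allowed to a method affects its evaluation complexity on smooth functions that are strongly convex in all variables but one. A method may compute function values anywhere, but derivatives only at accepted points. A point can be accepted if at most $M$ filter entries dominate it, and the filter may be flushed $R$ times. For fixed $M$, in the worst case over the dimension and up to logarithmic factors, the best first-order method reaches gradient norm $\varepsilon$ in $\varepsilon^{-1/(R+2)}$ evaluations if $M=0$, and in $\varepsilon^{-1/(R+3)}$ evaluations if $M\ge1$. The lower bounds hold for all randomized methods in this model. With derivatives of any fixed order, the optimal exponent remains of order $1/(R+1)$. Hence polylogarithmic complexity is possible exactly when $R$ is at least of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. The lower bounds extend to two-criteria filters for regular equality constraints, with infeasibility measured in the Euclidean norm.

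**Keywords** Nonlinear optimization · Nonmonotone filter · Evaluation complexity · Lower bounds

## 1 Introduction and background

This paper concerns the problem

$$\underset{x=(t,y)\in\mathbb R\times\mathbb R^{n-1}}{\text{minimize}}\quad f(t,y),\tag{1.1}$$

where $f$ is smooth and strongly convex in $y$. No convexity in $t$ is assumed. The minimizers over $y$ trace a curve, the floor of a valley. After a rotation, every smooth function has this form near a point at which all Hessian eigenvalues but one are positive. We seek an *$\varepsilon$-stationary point*, that is, a point with $\|\nabla f(x)\|\le\varepsilon$.

Curved valleys are a classical argument for uphill steps. The idea goes back to the ravine method of Gelfand and Tsetlin [8]. Grippo et al. [10], Toint [14], and Zhang and Hager [18] relaxed descent by comparing a trial value with a maximum or an average of earlier values. For constrained problems, Chamberlain et al. [5] proposed the watchdog technique, and Fletcher and Leyffer [7] introduced filters. Shen et al. [13] defined a different kind of nonmonotonicity: a point may be dominated by at most $M$ filter entries. They also flush the filter, and they attribute fast local convergence to these two devices.

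Complexity theory has not shown that such devices are needed. The bounds of Cartis et al. [4] and Grapiglia and Sachs [9] for nonmonotone methods do not improve on the monotone ones. The general lower bounds of Carmon et al. [3] are attained by descent methods. Separations are known when the form of the steps is restricted. Jarre [11] bounded the number of pieces of a descent path for one difficult function. Altschuler and Parrilo [1], Davis et al. [6], and Wu et al. [17] accelerated gradient descent by long steps. We know of no earlier result that quantifies the cost of the acceptance rule itself, when steps and memory are unrestricted.

We obtain such a result for (1.1), under assumptions A1–A3 below. Function values may be computed anywhere, and derivatives up to order $p$ at accepted points. The following table gives the number of evaluations, up to logarithmic factors and in the worst case over the dimension. Here $\beta=1/(p^2(p+1))$.

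| Acceptance rule | $p=1$, upper and lower bound | $p\ge2$, lower bound |
|---|---|---|
| stay in the initial level set | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/(2p)}$ |
| level $M=0$, $R$ flushes | $\varepsilon^{-1/(R+2)}$ | $\varepsilon^{-\beta/(R+1)}$ |
| fixed level $M\ge1$, $R$ flushes | $\varepsilon^{-1/(R+3)}$ | $\varepsilon^{-\beta/(R+2)}$ |

The second row describes methods that take at most $R$ uphill steps in the entire computation. Thus, for first-order methods, every single uphill step lowers the complexity exponent. The first level of nonmonotonicity is worth one flush, and further levels leave the exponent unchanged. With logarithmically many flushes, a first-order method needs only polylogarithmically many evaluations. Descent methods of every fixed order need a power of $1/\varepsilon$.

The reason is that a method must come close to the floor to learn where the minimizer lies. Once the filter holds such points, only short moves along the valley are possible. A flush lets the method spread out again, so it acts like one round of a parallel search, as studied by Brânzei and Li [2].

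Our hard functions conceal random orthonormal directions, a technique developed by Nemirovski and Yudin [12], Woodworth and Srebro [16], and Carmon et al. [3]. Hidden paths were used by Vavasis [15] and recently in [19]. The new element is a family of nested tubes that ties the information available at a point to its function value.

Section 2 defines the model and the algorithm. Sections 3 and 4 prove the upper and lower bounds, and Sect. 5 draws consequences, including one for constrained problems.

**Notation** We write $\Lambda=\log_2(1/\varepsilon)$. Norms are Euclidean or the induced operator norms. The letter $C$ and the symbol $\mathcal O(\cdot)$ involve constants that depend only on $p$ and on the constant $L$ below. We assume throughout that $\varepsilon$ is smaller than a threshold that depends on $p$, $L$, and $M$, but not on $n$ or $R$.

## 2 Definitions and algorithm statement

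Fix an integer $p\ge1$ and a constant $L\ge2$. The dimension $n\ge2$ is arbitrary.

**Problem Assumptions**

- A1 The function $f$ is of class $C^{p+1}$, and its derivatives of orders $2,\dots,p+1$ have norm at most $L$.
- A2 All eigenvalues of $\nabla^2_{yy}f(x)$ are at least $1/L$, for every $x$.
- A3 The starting point $x_0=(0,y_0)$ satisfies $\|\nabla f(x_0)\|\le L$, and $f(t,y)>f(x_0)$ whenever $|t|\ge1$.

**Definition 2.1** A *method of order $p$* makes a sequence of evaluations. At a *trial point* it receives the value of $f$. At an *iterate* it also receives all derivatives up to order $p$. The first iterate is $x_0$. Each later point may depend in any measurable way on all earlier answers and on random bits.

**Definition 2.2** The *filter* is the list of all iterates since the last *flush*, or since the start if there has been none. An entry $x_j$ *dominates* $x$ if $f(x_j)<f(x)$. A method has *type $(M,R)$* if it flushes at most $R$ times and every new iterate is dominated by at most $M$ filter entries.

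This is the counting rule of Shen et al. [13], applied to the objective alone. The version with two criteria appears in Sect. 5. A flush erases no information: it only changes which points may be accepted. We put

$$R'=R+\min\{M,1\}.$$

**Definition 2.3** The *complexity* $\mathcal N_p(\varepsilon;M,R)$ is the least $N$ with the following property. Some method of order $p$ and type $(M,R)$ evaluates $f$ at an $\varepsilon$-stationary point within $N$ evaluations, with probability at least $1/2$, on every problem that satisfies A1–A3.

Let $y(t)$ minimize $f(t,\cdot)$. We define the floor value and the excess by

$$\varphi(t)=f(t,y(t)),\qquad e(t,y)=f(t,y)-\varphi(t).$$

Assumptions A1 and A2 give

$$\frac{\|y-y(t)\|^2}{2L}\le e\le\frac L2\|y-y(t)\|^2,\qquad \frac{\|\nabla_yf\|^2}{2L}\le e\le\frac L2\|\nabla_yf\|^2.\tag{2.1}$$

Hence a *corrector step*, $y\leftarrow y-\nabla_yf(t,y)/L$, multiplies $e$ by at most $1-L^{-2}$.

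Our algorithm first performs *scans*, each of which shrinks an interval $[\hat t-\ell,\hat t+\ell]$. It then walks through the last interval without going uphill. During the walk it keeps its iterates near a *ceiling* $H$, because descending too early would shorten its steps. We call $H-f(z)$ the *clearance* of $z$. The walk uses the following two procedures.

*Probe.* The $m$th probe is given a point $z=(t,y)$ with $f(z)\le H$. By bisection on function values along the first coordinate of $y$, it finds a point whose value lies in

$$[\,H+\varepsilon^3/(m+1),\ H+\varepsilon^3/m\,].$$

It makes this point an iterate and takes a corrector step from it. The result replaces $z$ if it has a lower value.

*Stage $(s,w)$.* Put $D=sw$, and let $\delta$ be the largest integer power of two not exceeding $\sqrt D/(40L^5)$. The stage is given a *center* $z_c=(t_c,y_c)$ with clearance at least $D$, and it works on the grid $t_c+\delta\mathbb Z$.

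To *refine* a point $z$, we probe it. If its clearance then exceeds $2D$, we have a *success*: we make $z$ the center, set $H=f(z)+D$, and repeat. Otherwise the refinement ends. A center that is improved by a probe remains the center.

The stage refines the center, sweeps to the right, and then sweeps to the left. The right sweep starts from $(t,y)=z_c$ and continues while $t<t_c+w$, where $t_c$ refers to the current center. If $t+\delta\ge\hat t+\ell$ or $f(t+\delta,y)>H$, the sweep is *blocked at $t$* and ends. Otherwise it moves to $(t+\delta,y)$ and refines that point. The left sweep is the mirror image.

The constants of the algorithm are

$$A=16L^2,\quad B=200L^6,\quad J=\lceil\log_2\Lambda\rceil+2,\quad w_{\min}=\kappa\varepsilon,\quad s_0=w_{\min}A^{-J},$$

where $\kappa=\min\{1/(2L),\,1/(2BC_1)\}$ and $C_1$ is the constant of Lemma 3.3.

**Algorithm 2.1: Scan-and-Walk Algorithm**

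1. Set $\hat x=(\hat t,\hat y)=x_0$, $\ell=1$, and $K=\lceil\varepsilon^{-1/(R'+2)}\rceil$.
2. **While** $\ell>K^2\varepsilon$, perform a scan:
   - Flush the filter, unless this is the first scan and $M\ge1$.
   - Declare the trial points $(\hat t+j\ell/K,\hat y)$, $|j|<K$, active.
   - **While** a point is active, make an active point with the *largest* value an iterate. Deactivate it if $\frac L2\|\nabla_yf\|^2<\varepsilon^3$. Otherwise replace it by the result of a corrector step.
   - Let $\hat x$ be the last iterate, and set $\ell=\ell/K$.
3. If $\|\nabla f(\hat x)\|\le\varepsilon$, return $\hat x$. Otherwise set $H=f(\hat x)-\varepsilon^3$, $s=s_0$, $w=w_{\min}$, and $z_c=\hat x-(\varepsilon/L)\nabla f(\hat x)/\|\nabla f(\hat x)\|$.
4. Run stage $(s,w)$. At its first success, abort it, leave $H$ unchanged, take the successful point as the center, double $w$, and repeat this step.
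5. **While** $w>Bw_{\min}$, set $s=As$, then $w=\max\{\min(w,\ell)^2/(B\ell),\,w_{\min}\}$, then $H=f(z_c)+sw$, and run stage $(s,w)$.
6. Return $z_c$.

## 3 Upper bound analysis

We first analyze the scans. We then show that each stage of the walk confines the next one to a short interval.

**Remark 3.1** By A1 and A2, both $y(t)$ and $\varphi'(t)=\partial_tf(t,y(t))$ are $C$-Lipschitz. By A3, $f(x_0)-\varphi(t)\le C$ for $|t|\le1$. Moreover, (2.1) gives $|\partial_te|\le L\sqrt{2Le}$, so $\sqrt e$ is $L^2$-Lipschitz in $t$.

**Lemma 3.1** *Let A1–A3 hold. Step 2 performs at most $\min\{R',\Lambda\}$ scans. Each uses $\mathcal O(K\Lambda)$ evaluations, and its iterates have nonincreasing values. On leaving Step 2 we have $\varepsilon\le\ell\le K^2\varepsilon$ and*

$$\varphi(\hat t\pm\ell)>f(\hat x)-\varepsilon^3.\tag{3.1}$$

*Proof* The claims about $\ell$ and the number of scans follow from $K\ge2$ and $K^{R'+2}\varepsilon\ge1$. A corrector step lowers the value of its point, so the largest active value never increases. Since the old $\hat x$ is one of the initial points, $f(\hat x)$ does not increase from scan to scan. Each initial point therefore has excess at most $C$ and is deactivated after $\mathcal O(\Lambda)$ steps.

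Inequality (3.1) holds initially by A3. After a scan, each new endpoint is either an old endpoint or the abscissa of a deactivated point. In the first case (3.1) is inherited. In the second case, the deactivated point has excess less than $\varepsilon^3$ and value at least $f(\hat x)$. □

After the first pass through Step 5, each pass at least squares $w/\ell\le1/2$, until $w=w_{\min}$. Hence there are at most $J$ passes. In every stage we therefore have

$$s\le w_{\min}\le w,\qquad \delta\le w,\qquad \varepsilon^3\le D/(8L^2).\tag{3.2}$$

The first center lies inside the interval and has clearance at least $\varepsilon^2/(2L)-\varepsilon^3\ge s_0w_{\min}$. Every later center has the required clearance by construction. A pass through Step 5 replaces $(s,w,D)$ by values that satisfy

$$s'=As,\qquad w'\le w/B,\qquad D'<D/(12L^4).\tag{3.3}$$

In particular, the ceiling never rises.

**Lemma 3.2** *Let A1–A3 hold. A refinement uses $\mathcal O(\Lambda)$ probes. It ends at a point $z=(t,y)$ with*

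$$H-\varphi(t)\le L^2\big(H-f(z)+\varepsilon^3\big)\le3L^2D.\tag{3.4}$$

*Proof* Put $a=H-\varphi(t)$. The iterate of a probe has excess at most $a+\varepsilon^3$. After the corrector step, the clearance $b$ of $z$ satisfies $b\ge a/L^2-\varepsilon^3$. This is the first inequality, and the second follows from $b\le2D$ and (3.2). At a success we have $a\le2L^2b$, and the ceiling drops by $b-D\ge b/2\ge a/(4L^2)$. Since $2D<a\le C$ at every success, there are $\mathcal O(\Lambda)$ successes. □

**Lemma 3.3** *Let A1–A3 hold, and consider the center and ceiling at the end of a completed stage. The interval $[t_c,t_c+2w]$ contains one of the following:*

- (a) *the endpoint $\hat t+\ell$;*
- (b) *a grid point $t$ with $\varphi(t)>H-D/2$;*
- (c) *grid points $t$ and $t+\delta$ with $\varphi(t+\delta)>\varphi(t)+D/(4L^2)$;*
- (d) *a grid point $t\ge t_c+w$ with $\varphi(t)\ge H-3L^2D$.*

*The mirror image holds on the left. Moreover, $\|\nabla f(z_c)\|\le C_1(s+w)$, where $C_1$ depends only on $L$.*

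*Proof* The refined grid points are consecutive. If the first grid point at or beyond $t_c+w$ was refined, then (3.4) gives (d). Otherwise the right sweep was blocked at a refined point $(t,y)$ with $t_c\le t<t_c+w$. Let $\bar H\ge H$ be the ceiling at that time.

Suppose that (a) and (b) fail. Then $f(t+\delta,y)>\bar H$ and $\bar H-\varphi(t)\ge D/2$. By (3.2) and (3.4),

$$\bar H-f(t,y)\ge\frac{3D}{8L^2},\qquad e(t,y)\le3L^2D.$$

Remark 3.1 and the choice of $\delta$ give $e(t+\delta,y)\le e(t,y)+D/(8L^2)$. Therefore

$$\varphi(t+\delta)>\bar H-e(t,y)-\frac{D}{8L^2}\ge\varphi(t)+\frac{D}{4L^2},$$

which is (c). The left side is treated in the same way.

We have $\varphi(t_c)\le H-D$, and $\varphi(\hat t\pm\ell)>H$ by (3.1). In each of the four cases, the mean value theorem yields a point of $[t_c,t_c+2w]$ at which $\varphi'\ge-3L^2s$. With the mirror image, this gives $|\varphi'(t_c)|\le C(s+w)$. Finally, $e(z_c)\le3L^2sw$, so (2.1) and Remark 3.1 give the gradient bound. □

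**Lemma 3.4** *Let A1–A3 hold. If a completed stage $(s,w)$ ends with center $z_c$, then the next stage refines only points with $|t-t_c|\le2w$.*

*Proof* We mark the parameters of the next stage by primes. Its grid contains the old grid, and its ceiling is at most $H-D+D'$. We show that a sweep cannot pass the obstacle given by Lemma 3.3.

In case (a) this is part of the rule. In case (b) the floor at $t$ lies above the new ceiling. In case (c), once $t$ has been refined, (3.3) and (3.4) show that the ceiling is at most $\varphi(t)+3L^2D'<\varphi(t+\delta)$.

In case (d) the sweep must travel a distance of at least $w$ to reach $t$. It never moves as far as $2w'$ from its current center. It therefore needs at least $w/(2w')-1\ge w/(4w')$ successes before it arrives. Each lowers the ceiling by more than $D'$, so the ceiling falls below

$$H-\frac{wD'}{4w'}=H-4L^2D<\varphi(t).$$

Hence the sweep is blocked before it reaches $t$. □

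**Theorem 3.1** *Let A1–A3 hold. Algorithm 2.1 is a deterministic method of order one and type $(M,R)$. It returns an $\varepsilon$-stationary point after at most*

$$\Lambda^{C}\,\varepsilon^{-1/(R'+2)}$$

*evaluations.*

*Proof* The iterates of the probes have nonincreasing values, all at most $f(\hat x)$. With Lemma 3.1, this shows that the only possible dominating entry is $x_0$, and only if $M\ge1$. There are at most $R$ flushes. At Step 6, Lemma 3.3 gives $\|\nabla f(z_c)\|\le2C_1Bw_{\min}\le\varepsilon$.

Step 4 runs $\mathcal O(\Lambda)$ stages, because clearances are bounded. Each has a fixed center and refines

$$\mathcal O\big(1+\min(w,\ell)/\sqrt{s_0w}\big)=\mathcal O\big(\sqrt{\ell/s_0}\big)$$

points. By Lemma 3.4 and the update of $w$, a stage of Step 5 refines

$$\mathcal O\big(1+\min(w,\ell)/\sqrt{s'w'}\big)=\mathcal O\big(\sqrt{\ell/s_0}\big)$$

points. Since $\ell\le K^2\varepsilon$ and $s_0\ge\varepsilon\Lambda^{-C}$, there are at most $\Lambda^CK$ probes. By A2, each bisection can start from a segment of length $C$, on which $f$ is $C$-Lipschitz. It therefore uses $\mathcal O(\Lambda)$ values. Adding the cost of the scans completes the proof. □

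## 4 Lower bound analysis

We construct a random function that satisfies A1–A3 with $L=2$. It has two hidden ingredients: the shape of the floor, and the position of the minimizer along it.

Let $t^*$ be uniform on the interval of length $\ell_0=2^{-7}$ with midpoint $\tau_0=1/4$. Repeated bisection gives nested intervals $\mathcal I_k\ni t^*$, with lengths $\ell_k=2^{-k}\ell_0$ and midpoints $\tau_k$. We use these for $k\le\bar k$.

The floor has $m\ge1$ layers, with radii $r_0\le1$ and $r_{i+1}=\theta r_i^p$. The midpoint $\tau_k$ is hidden in layer $i(k)\in\{1,\dots,m\}$, where $i(k)$ is nondecreasing in $k$. We require

$$\theta(m+\bar k+1)\le\theta_p,\qquad\varepsilon\le\theta r_m,\qquad\varepsilon\ell_k\le\theta r_{i(k)}^{p+1},\quad r_{i(k)}\le\ell_k\quad(1\le k\le\bar k),\tag{4.1}$$

where $\theta_p\le1/200$ is a sufficiently small constant.

We fix the following smooth functions.

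- The function $b$ is even, nonincreasing on $[0,\infty)$, and supported in $[-3/4,3/4]$, with $\sum_{j\in\mathbb Z}b(u-j)^2=1$.
- The function $\chi$ equals one on $[0,1/20]$ and zero on $[1/12,\infty)$.
- The functions $W_0$ and $W$ are even, constant on $[-1,1]$, and nondecreasing on $[0,\infty)$. We have $W_0'=6$ on $[2,\infty)$, $W'=6$ on $[2,6]$, and $W=0$ on $[8,\infty)$.

Let $v_{ij}$, for $1\le i\le m$ and integers $|j|\le2/r_{i-1}$, be a uniformly random orthonormal family in $\mathbb R^{n-1}$, independent of $t^*$. Define

$$\gamma_i(t)=r_i\sum_jb\Big(\frac t{r_{i-1}}-j\Big)v_{ij},\qquad\Gamma_i=\gamma_1+\dots+\gamma_i,\qquad G_i(t,y)=\chi\Big(\frac{\|y-\Gamma_i(t)\|}{r_i}\Big),$$

with $\Gamma_0=0$, and

$$\psi_0(t)=\varepsilon\ell_0W_0\Big(\frac{t-\tau_0}{\ell_0}\Big),\qquad\psi_k(t)=\varepsilon\ell_kW\Big(\frac{t-\tau_k}{\ell_k}\Big).$$

The hard function is

$$f(t,y)=\tfrac12\|y\|^2+\psi_0(t)-\sum_{i=0}^{m-1}G_i(t,y)\,\gamma_{i+1}(t)^Ty+\sum_{k=1}^{\bar k}G_{i(k)}(t,y)\,\psi_k(t),\tag{4.2}$$

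with starting point $x_0=(0,\Gamma_m(0))$. We write $a(x)=\|y-\Gamma_m(t)\|$ and $\varphi^*=\varphi(t^*)$.

**Lemma 4.1** *Let (4.1) hold. Then (4.2) satisfies A1–A3 with $L=2$, and $y(t)=\Gamma_m(t)$. The point $t^*$ minimizes $\varphi$, and*

$$\varphi(t)-\varphi^*\le C\varepsilon|t-t^*|\qquad(|t|\le1).\tag{4.3}$$

*Every $\varepsilon$-stationary point satisfies $|t-t^*|<3\ell_{\bar k}$ and $a(x)\le r_m/2$.*

*Proof* Consider $u=(y-\Gamma_i(t))/r_i$ as a function of the scaled variable $x/r_i$. Its derivatives of orders $1,\dots,p+1$ are bounded by $C$, because $\sum_lr_l/r_{l-1}\le m\theta\le1$. By orthogonality,

$$G_i\,\gamma_{i+1}^Ty=r_i\,\chi(\|u\|)\,\gamma_{i+1}^Tu.$$

The derivative of order $d\le p+1$ of this term with respect to $x$ therefore has norm at most $Cr_{i+1}r_i^{1-d}\le C\theta$. For $G_{i(k)}\psi_k$ the corresponding bound is $C\varepsilon\ell_kr_{i(k)}^{-d}\le C\theta$. For $\psi_0$ it is $C\varepsilon$. Hence the derivatives of orders $2,\dots,p+1$ of $f-\frac12\|y\|^2$ have norm at most $1/2$, if $\theta_p$ is small enough. This proves A1 and A2.

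Since $\|\Gamma_m-\Gamma_i\|\le2\theta r_i$, every $G_i$ equals one near $(t,\Gamma_m(t))$. Thus $\nabla_yf$ vanishes at that point, and

$$\varphi(t)=-\tfrac12\|\Gamma_m(t)\|^2+\sum_{k=0}^{\bar k}\psi_k(t).$$

The first term is constant on $[-1,1]$ and nondecreasing in $|t|$. Each $\psi_k$ is nonincreasing to the left of $t^*$ and nondecreasing to the right. For $k\ge1$, the derivative $\psi_k'(t)$ vanishes unless $1/2<|t-t^*|/\ell_k<17/2$, which holds for at most five indices $k$. This proves that $t^*$ is a minimizer and gives (4.3). The terms with $k\ge1$ vanish near $t=0$ and for $|t|\ge1$, so the form of $\psi_0$ gives A3.

Suppose that $|t-t^*|\ge\frac52\ell_{\bar k}$. Then either $|t-\tau_0|\ge2\ell_0$, or $2\le|t-\tau_k|/\ell_k\le6$ for some $1\le k\le\bar k$. In both cases $|\varphi'(t)|\ge6\varepsilon$. At an $\varepsilon$-stationary point, however, $a(x)\le2\varepsilon$ and $|\varphi'(t)|\le\varepsilon+2a(x)\le5\varepsilon$. □

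The *depth* of $x$ is the largest $i\le m$ with $\|y-\Gamma_i(t)\|\le r_i/10$, or $-1$ if there is none. A point of depth at least $i\ge0$ satisfies $a(x)\le r_i/9$. Our next lemma shows that deep filter entries confine later iterates to a thin tube.

**Lemma 4.2** *Let (4.1) hold, and let $x=(t,y)$ have depth at least $i\ge0$ and satisfy $\varphi(t)-\varphi^*\le r_i^2/81$. If $a(x')>r_i/2$, then*

$$f(x)<f(x')\qquad\text{and}\qquad\|\nabla_yf(x)\|<\|\nabla_yf(x')\|.$$

*Proof* By (2.1), $f(x)\le\varphi^*+2r_i^2/81<\varphi^*+r_i^2/16<f(x')$. By A1 and A2, $\|\nabla_yf(x)\|\le2r_i/9<r_i/4<\|\nabla_yf(x')\|$. □

To track what a method knows, we fix its random bits and describe a more generous oracle. This oracle starts by revealing $\tau_0$ and all $v_{i0}$, which we attribute to the iterate $x_0$. At each later point $x=(t,y)$ it acts as follows.

1. It reports all inner products $v_{ij}^Ty$. These determine the depth $d$ of $x$.
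2. If $x$ is an iterate, it reveals every $v_{ij}$ with $i\le d+1$ and $|t/r_{i-1}-j|<1$.
3. Let $\tau_{k-1}$ be the last revealed midpoint. If $k\le\bar k$, $i(k)\le d$, and $|t-\tau_{k-1}|\le9\ell_k$, it reveals $\tau_k$ and repeats this step.

The oracle may also reveal further midpoints, in order, at times determined by its earlier reports. We call the list of all reports the *transcript*. Note that

$$\text{a point that reveals }\tau_k\text{ in Step 3 has depth at least }i(k)\text{ and }|t-t^*|\le10\ell_k.\tag{4.4}$$

**Lemma 4.3** *The transcript determines $f$ and $\|\nabla_yf\|$ at all evaluated points, and all derivatives of $f$ at the iterates. Given the transcript, $t^*$ is independent of the $v_{ij}$ and uniform on $\mathcal I_k$, where $\tau_k$ is the last revealed midpoint.*

*Proof* If $i>d$, then $G_i$ vanishes near $x$. Suppose that Step 3 stops without revealing $\tau_k$, where $k\le\bar k$. Then either $i(l)>d$ for all $l\ge k$, or $|t-\tau_l|>8\ell_l$ for all $l\ge k$. Thus no unrevealed midpoint affects $f$ near $x$.

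The remaining terms depend on the $v_{ij}$ only through inner products with $y$. The gradient $\nabla_yf(x)$ is a combination of $y$ and the $v_{ij}$ with known coefficients, so its norm is also known. Near an iterate, only revealed vectors occur in (4.2).

Finally, given the earlier reports, each report is either a function of the $v_{ij}$ alone or the next midpoint. The second claim follows by induction. □

**Lemma 4.4** *Let (4.1) hold, let $N\le1/\varepsilon$, and let $n\ge\varepsilon^{-C}$ for a sufficiently large $C$. With probability at least $9/10$, each of the first $N$ evaluated points $x\ne x_0$ has the following property. If $|t|\le1$ and $a(x)\le r_i/2$ for some $1\le i\le m$, then an earlier iterate $x'=(t',y')$ has depth at least $i-1$ and satisfies $|t-t'|\le2r_{i-1}$.*

*Proof* Let $T$ be $N$ plus the number of vectors $v_{ij}$, and put $\zeta=r_m/(8T)$. Both $T$ and $1/\zeta$ are bounded by powers of $1/\varepsilon$.

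We define unit vectors $u_1,u_2,\dots$ recursively. Let $S_l$ be the span of $u_1,\dots,u_{l-1}$ and of the vectors revealed before the $l$th point after $x_0$. Choose $u_l\perp S_l$, by a fixed rule, so that the $y$-component of this point lies in $S_l+\mathbb Ru_l$. The earlier transcript is unchanged if we apply to all $v_{ij}$ an orthogonal map that fixes $S_l$ pointwise. Their conditional distribution is therefore invariant under such maps. It follows that the conditional mean of $(u_l^Tv_{ij})^2$ is at most $1/(n-1-T)$. By Markov's inequality, all of these inner products are at most $\zeta$ in absolute value, except with probability

$$\frac{T^2}{\zeta^2(n-1-T)}\le\frac1{10}.$$

Assume that this bound holds. Write $y$ as a combination of the $u_l$ defined so far, with coefficients $\alpha_l$, and of previously revealed vectors. The Gram matrix of these unit vectors has off-diagonal entries of size at most $\zeta$, so $\sum\alpha_l^2\le2\|y\|^2$. The hypothesis gives $\|y\|\le1$. Hence every unrevealed vector $v$ satisfies

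$$|v^Ty|\le\zeta\sqrt{2N}<r_m/4.$$

On the other hand, $a(x)\le r_i/2$ implies $\gamma_i(t)^Ty\ge r_i^2/2$. One of the at most two vectors $v_{ij}$ with $|t/r_{i-1}-j|<1$ must then satisfy $v_{ij}^Ty\ge r_i/4$. This vector was revealed earlier, and the iterate that revealed it is the required $x'$. □

We first apply these lemmas to methods that cannot climb much above their starting value.

**Theorem 4.1** *Let $\Delta\ge0$. Consider a randomized method of order $p$ whose iterates always satisfy $f(x)\le f(x_0)+\Delta$. On some problem that satisfies A1–A3, of dimension polynomial in $1/\varepsilon$, it needs at least*

$$C^{-1}(\varepsilon+\Delta)^{-1/(2p)}$$

*evaluations to find an $\varepsilon$-stationary point with probability $1/2$.*

*Proof* Take $m=1$, $\bar k=0$, $\theta=\theta_p/2$, $r_1=C_2\sqrt{\varepsilon+\Delta}$, and $r_0=(r_1/\theta)^{1/p}$, where $C_2$ is a large constant. The claim is trivial unless $r_0\le1$, and then (4.1) holds.

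By (2.1) and (4.3), every iterate satisfies $a(x)\le r_1/2$. So does every $\varepsilon$-stationary point. On the event of Lemma 4.4, we can trace such a point back through earlier iterates, changing $t$ by at most $2r_0$ each time. We continue until we reach $x_0$ or a point with $|t|>1$. Either lies more than $1/8$ away in $t$.

Thus the method succeeds within $1/(16r_0)$ evaluations with probability at most $1/10$. Averaging over its random bits yields a fixed function with the same property. □

The next theorem places no limit on the height of the iterates.

**Theorem 4.2** *Let $\alpha=1/(R'+2)$ if $p=1$. Let $\alpha=\beta/(R'+1)$, with $\beta=1/(p^2(p+1))$, if $p\ge2$. Then, for fixed $M$ and all $R\ge0$,*

$$\mathcal N_p(\varepsilon;M,R)\ge\tfrac12\,\Lambda^{-2M-10}\,\varepsilon^{-\alpha}.$$

*The bound holds already in a dimension that is polynomial in $1/\varepsilon$.*

*Proof* Put $\theta=\Lambda^{-2}$. Let $K=2^q$ be the largest power of two not exceeding $\varepsilon^{-\alpha}$, and let $N=\lfloor\theta^{M+5}K\rfloor$. We may assume that $N\ge1$. It suffices to show that, for fixed random bits, $N$ evaluations succeed with probability at most $1/4$ on the random function (4.2).

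*Choice of parameters.* Put $\bar k=qR'$, so that $R'\le\bar k\le\Lambda$.

If $p=1$, let $r_0=\theta^{-M-3}\sqrt\varepsilon$. For $0\le k\le\bar k$, let $i(k)$ be the largest $i$ with $r_i\ge\theta^{-1}\sqrt{\varepsilon\ell_k}$. Then $i(k)\ge M+2$. Put $m=i(\bar k)$ and $\sigma_k=r_{i(k)-M-2}$. We have $\sigma_k\le\theta^{-M-4}\sqrt{\varepsilon\ell_k}$, and the choice of $K$ gives $\sqrt{\varepsilon/\ell_k}\le12/K$.

If $p\ge2$, let $m=2$, $i(k)=2$, and $\sigma_k=r_0$. Choose $r_0$ so that $\theta r_2^{p+1}=\varepsilon$. Then $r_0\le\varepsilon^\beta/\theta$, and the choice of $K$ gives $\varepsilon^\beta\le128\ell_k/K$.

In both cases (4.1) holds, and

$$\sigma_k\le\frac{12\theta\ell_k}{N},\qquad r_0\le\frac\theta N,\qquad\varepsilon\le\theta r_1^2.\tag{4.5}$$

*Runs and hits.* We divide the iterates into runs $0,1,\dots,R'$. If $M=0$, run $0$ consists of the iterates before the first flush. If $M\ge1$, it consists of $x_0$ alone, and run $1$ extends to the first flush. Each flush starts a new run.

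Put $\lambda_\nu=\ell_{q\nu}$. At the start of run $\nu\ge1$, the oracle reveals all midpoints up to $\tau_{q(\nu-1)}$. An iterate of run $\nu$ is a *hit* if $|t-t^*|\le12\lambda_\nu$.

Assume the event of Lemma 4.4. By Lemma 4.1, an evaluated $\varepsilon$-stationary point is preceded by an iterate with

$$|t-t^*|\le3\ell_{\bar k}+2r_{m-1}\le4\ell_{\bar k},$$

which is a hit. Run $0$ contains no hit. Indeed, its iterates satisfy $f\le f(x_0)$, hence $|t|<1$ and $a(x)\le C\sqrt\varepsilon\le r_1/2$. Lemma 4.4 then gives $|t|\le2Nr_0\le1/8$.

For an iterate $x=(t,y)$ of run $\nu\ge1$, define

$$E(x)=[t-12\lambda_\nu,\,t+12\lambda_\nu]\setminus\bigcup_{x'}\,[t'-12\lambda_\nu,\,t'+12\lambda_\nu],$$

where $x'$ ranges over all earlier iterates. Its length $|E(x)|$ is at most $24\lambda_\nu$, and at most $|t-t'|$ for every earlier iterate $x'$.

Let $x$ be the first hit, let $\nu$ be its run, and let $\tau_k$ be the last midpoint revealed before $x$ is evaluated. Then $t^*\in E(x)$. Moreover,

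$$\text{every earlier iterate with }|t'-t^*|\le12\lambda_{\nu-1}\text{ belongs to run }\nu,\tag{4.6}$$

and is therefore in the filter when $x$ is accepted. We now show that

$$|E(x)|\le24\theta\ell_k/N,\tag{4.7}$$

apart from an event of small probability when $p\ge2$.

*Proof of (4.7) for $p=1$.* If $k=q(\nu-1)$, then $|E(x)|\le24\ell_k/K$, which suffices.

Otherwise $\tau_k$ was revealed by a point as in (4.4). Starting from that point, apply Lemma 4.4 successively $M+1$ times. We obtain $M+1$ earlier iterates of depth at least $j=i(k)-M-1\ge1$. Each satisfies

$$|t'-t^*|\le10\ell_k+4r_j\le11\ell_k.$$

In particular, none of them is $x_0$, and by (4.6) all are in the filter. By (4.1) and (4.3), they satisfy the hypothesis of Lemma 4.2 with $i=j$. They cannot all dominate $x$, so $a(x)\le r_j/2$. Lemma 4.4 now gives $|E(x)|\le2r_{j-1}=2\sigma_k$, and (4.5) yields (4.7).

*Proof of (4.7) for $p\ge2$.* Call an iterate *deep* if it has depth at least one and $|t'|\le1$. Call it *lucky* if $|t'-t^*|\le11\theta\ell_l$, where $\tau_l$ is the last midpoint revealed before its evaluation. Step 1 of the oracle determines whether an iterate is deep. By Lemma 4.3, a deep iterate is therefore lucky with conditional probability at most $22\theta$. Except with probability $22\theta MR'$, none of the first $M$ deep iterates of any run $\nu\ge1$ is lucky. Assume this.

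Suppose that $\tau_l$, with $l>q(\nu-1)$, was revealed before $x$. By (4.4), (4.6), and Lemma 4.4, the revealing point was preceded by a deep iterate of run $\nu$ with $|t'-t^*|\le11\ell_l$. If that iterate was not lucky, then $\ell_l$ exceeds $\theta$ times the length of the interval known when it was chosen. By induction, while run $\nu$ contains at most $d\le M$ deep iterates, the known interval has length at least $\theta^d\lambda_{\nu-1}$.

If at most $M$ deep iterates of run $\nu$ precede $x$, it follows that $|E(x)|\le24\theta^{-M}\ell_k/K$. Otherwise Lemma 4.2, with $i=1$, forces $a(x)\le r_1/2$. Lemma 4.4 then gives $|E(x)|\le2r_0=2\sigma_k$. Both bounds imply (4.7).

*Conclusion.* For any iterate $x$, the set $E(x)$ and the index $k$ are determined by the transcript before its evaluation. By Lemma 4.3, the probability that both $t^*\in E(x)$ and (4.7) hold is at most $24\theta/N$. Summing over the iterates, we bound the probability of success by

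$$\tfrac1{10}+22\theta MR'+24\theta\le\tfrac14.\qquad□$$

## 5 Consequences for filter methods

Theorems 3.1 and 4.2 together give our main result.

**Theorem 5.1** *Fix $L\ge2$ and $M\ge0$, and consider the problems that satisfy A1–A3, in all dimensions.*

(i) *Up to factors polynomial in $\log(1/\varepsilon)$, uniformly in $R$,*

$$\mathcal N_1(\varepsilon;M,R)=\begin{cases}\varepsilon^{-1/(R+2)},&M=0,\\ \varepsilon^{-1/(R+3)},&M\ge1.\end{cases}$$

(ii) *For every fixed $p\ge1$, the complexity $\mathcal N_p(\varepsilon;M,R(\varepsilon))$ is bounded by a power of $\log(1/\varepsilon)$ as $\varepsilon\to0$ if and only if*

$$R(\varepsilon)=\Omega\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big).$$

*Proof* Part (i) is immediate. For every $p$, both theorems have exponents of order $1/(R+1)$. The quantity $\varepsilon^{-1/(R+1)}=2^{\Lambda/(R+1)}$ is bounded by a power of $\Lambda$ exactly under the condition in (ii). □

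Theorem 4.1 with $\Delta=0$ covers the maximum and averaging rules of [10, 18], with any amount of memory, provided that derivatives are computed only at accepted points. It also covers the algorithm of Shen et al. [13] on unconstrained problems, where its reduction test is a maximum rule. With exact Hessians, all of these methods need at least a multiple of $\varepsilon^{-1/4}$ evaluations in the worst case.

Finally, we turn to filters with two criteria. For $f$ satisfying A1–A3 with $L=2$, consider

$$\text{minimize }f(x)\quad\text{subject to }c(x):=\nabla_yf(x)=0.\tag{5.1}$$

The singular values of the constraint Jacobian lie in $[1/2,2]$ everywhere. Put $h(x)=\|c(x)\|$. We call $x$ an *$\varepsilon$-KKT point* if $h(x)\le\varepsilon$ and $\|\nabla f(x)+\nabla c(x)\mu\|\le\varepsilon$ for some multiplier $\mu$.

A trial point now returns the pair $(h,f)$. An iterate also returns the derivatives of $f$ up to order $p$, and hence $c$ and its derivatives up to order $p-1$. Every iterate enters the filter. An entry $x_j$ dominates $x$ if $h(x_j)\le h(x)$ and $f(x_j)<f(x)$.

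**Corollary 5.1** *In this model, a randomized method of type $(M,R)$ that finds $\varepsilon$-KKT points of the problems (5.1) obeys the lower bound of Theorem 4.2, with $\varepsilon$ replaced by $10\varepsilon$. If $M=R=0$, it needs at least $C^{-1}\varepsilon^{-1/(2p)}$ evaluations.*

*Proof* The vector $z=(1,-(\nabla^2_{yy}f)^{-1}\nabla^2_{yt}f)$ satisfies $\nabla c^Tz=0$, and its $y$-component has norm at most $4$. At an $\varepsilon$-KKT point we therefore have $|z^T\nabla f|\le5\varepsilon$. This gives $|\partial_tf|\le9\varepsilon$ and $\|\nabla f\|\le10\varepsilon$.

By Lemma 4.3, the transcript determines $h$ at trial points. The proof of Theorem 4.2 uses domination in only two places. The first is Lemma 4.2, which gives domination in both criteria. The second is run $0$, where $h(x_0)=0$ shows that $x_0$ dominates every point with a larger objective value. The latter observation also gives the hypothesis of Theorem 4.1, with $\Delta=0$, when $M=R=0$. □

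The information used by exact-Hessian SQP methods is included for $p=3$. Algorithm 2.1 remains admissible for (5.1), and its output is an $\varepsilon$-KKT point. Thus logarithmically many flushes solve the same constrained problems in polylogarithmically many evaluations.

## 6 Conclusion and discussion

On functions that are strongly convex in all variables but one, the acceptance rule alone can force polynomial complexity, although polylogarithmic complexity is attainable. The two devices of Shen et al. [13] play different roles in this setting. A fixed level of nonmonotonicity cannot remove the polynomial cost, whereas repeated flushing can. For first-order methods we have determined the exponent for every fixed level and every number of flushes.

The results have three limitations. First, the lower bounds use a dimension that grows with $1/\varepsilon$, since in small dimension derivatives can be approximated from trial values. Second, any point at which a gradient or a constraint vector is computed counts as an iterate, including the base point of a second-order correction. Third, for $p\ge2$ we have determined the exponent only up to a factor that depends on $p$. Its exact value for Newton-type methods remains open.
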